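\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\E}{E}

\begin{document}

\title{Linear Pricing of Cloud Commitments:\\ Minimum Spend with a Percentage Discount}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A buyer with a private demand forecast commits to a minimum spend in return for one discounted unit price, and pays the larger of the commitment and the usage bill. We ask what a seller loses by offering these contracts instead of the optimal dynamic mechanism. We use the model of Bergemann and Wang (2025), with utility $vq^{\alpha}$, constant marginal cost and multiplicative values, and let the commitment cover many services and dates. These contracts can replicate the expected payoff and payment of every type under any menu of two-part tariffs with nonnegative fees. For regular forecast distributions they earn at least $\alpha^{\alpha/(1-\alpha)}>1/e$ of the optimal profit, and this bound is sharp for every $\alpha$. Under a monotone hazard rate we obtain two further results. When forecasts are sufficiently precise, the optimal menu has a closed form and no buyer ever exceeds the commitment. With $n$ dates and i.i.d.\ shocks bounded away from zero and infinity, the share of profit lost is asymptotic to an explicit multiple of $(\log n)/n$. Finally, in the regular model with one purchase and general values, a single contract earns one fifth of the optimal profit.

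\medskip\noindent\textsc{Keywords:} Sequential Screening, Committed Spend, Take-or-Pay Contract, Two-Part Tariff, Profit Guarantee, Cloud Computing

\medskip\noindent\textsc{JEL Classification:} D42, D82, D86.
\end{abstract}

\newpage

\section{Introduction}

\subsection{Motivation}

A basic committed spend agreement for cloud services consists of two numbers. The customer promises to spend at least $B$ over the term, and the provider takes a percentage off its list prices. If the discounted price is $p$ and usage is $q$, the bill is $\max\{B,pq\}$.

\citet{BW} derive the optimal mechanism for a buyer who contracts on the basis of a private demand forecast, and they implement it with a minimum spend. Their definition of a committed spend contract, however, permits any nonlinear schedule, and they note that the optimal schedule is linear only in a knife-edge case. With multiplicative values the optimal bill is $t_0+pq$. The difference between the two bills affects behavior. A fixed fee is sunk, whereas a minimum spend is credited against usage. A buyer who is falling short of it faces a marginal price of zero and consumes services that are costly to supply.

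This paper asks how much the seller loses by using the two-number contract, and which menu of such contracts is best. We retain isoelastic utility $vq^\alpha$ and constant marginal cost. Except in Section \ref{sec:general}, the value is the product of the forecast and an independent shock. The commitment may cover several services and dates, with any correlation among the shocks and any order in which the buyer learns them.

Our first main result shows that the restriction need not cost any revenue. Every menu of two-part tariffs with nonnegative fees can be replaced by an incentive compatible menu of two-number contracts under which each type has the same expected payoff and payment. Only usage rises. We bound the extra usage and conclude that, for a regular forecast distribution, the seller keeps at least $\alpha^{\alpha/(1-\alpha)}>1/e$ of the optimal profit. The bound is sharp for every $\alpha$. Neither a linear price nor a fixed quantity has such a uniform guarantee alone.

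We then solve for the optimal menu when the hazard rate is monotone and forecasts are sufficiently precise. Each buyer commits to a common fraction of the expected bill under the optimal mechanism, is charged the \emph{average} price of that mechanism, and spends exactly the commitment. In the running example of \citet{BW}, the best menu earns exactly $27/28$ of the optimal profit.

Our second set of results concerns the term of the contract, again under a monotone hazard rate. For small shocks, the loss is to leading order a weighted sum of squared forecast revisions, with most weight on late news. For $n$ dates with i.i.d.\ demand that is bounded away from zero and infinity and has coefficient of variation $\sigma$, the best menu loses a share of profit asymptotic to $\alpha\sigma^2(\log n)/(2n)$. The forecast distribution does not enter this expression. Finally, we return to the general regular model of \citet{BW} and show that one contract secures a fifth of the optimal profit.

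\subsection{Related Literature}

The model is that of \citet{BW}, who combine the sequential screening of \citet{CL} with the nonlinear pricing of \citet{MR}. The benchmark in Section \ref{sec:model} is not new: it follows the arguments of \citet{ES}, \citet{PST} and \citet{BS}. \citet{BD} and \citet{BBS} also obtain committed spend contracts as implementations of optimal mechanisms. We instead fix the contractual form and optimize within it.

The closest work on this form concerns all-units discounts for a buyer who knows demand when contracting. \citet{KSO} show that they can outperform two-part tariffs, and \citet{Wong} characterizes what menus of such tariffs implement. An informed buyer never has an unwanted commitment to use up, so the cost that we measure does not arise there. Theorem \ref{thm:rep} carries the comparison with two-part tariffs over to uncertain demand. Take-or-pay clauses and total minimum commitments under uncertainty are studied, without screening on forecasts, by \citet{MC} and \citet{BA}. \citet{BHM} show that a constant markup earns the share $\alpha^{1/(1-\alpha)}$ of the efficient surplus. Against the optimal mechanism, a commitment improves the resulting guarantee by exactly the factor $1/\alpha$.

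The gains from pooling independent shocks are familiar from \citet{Arm} and \citet{JS}, and \citet{LM} study the pacing of an expiring budget. Logarithmic losses from allocating a fixed resource online appear in \citet{Lue} and \citet{Bray}. The logarithm in Theorem \ref{thm:long} has the same origin. What we add is that neither overage nor any redesign of the menu reduces its coefficient.

\section{Model}\label{sec:model}

A seller has constant marginal cost $c>0$. In period 0, the buyer privately observes a signal $\theta\in[\underline\theta,\overline\theta]\subset(0,\infty)$, whose distribution $F$ has a continuous positive density $f$. The contract covers $n\geq1$ purchases. Before choosing $q_i\geq0$, the buyer privately learns information $\mathcal F_i$, which includes a shock $z_i>0$. The filtration $\mathcal F_1\subset\dots\subset\mathcal F_n$ is independent of $\theta$. We write $\E_i$ for expectation given $\mathcal F_i$, with $\E_0=\E$. Given a transfer $t$, the payoffs per purchase of the buyer and the seller are
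\[
\frac{\theta}{n}\sum_i z_iq_i^\alpha-t\quad\text{and}\quad t-c\bar q,\qquad\text{where }\bar q=\frac1n\sum_iq_i,\quad\alpha\in(0,1).
\]
The case $n=1$ is the multiplicative setting of \citet{BW}. Purchases made under the same information can be read as different services at one date. Let
\[
\eta=\frac1{1-\alpha},\qquad k=\frac{\alpha}{1-\alpha},\qquad\Gamma=(1-\alpha)\Big(\frac\alpha c\Big)^k,\qquad y_i=z_i^\eta .
\]
Demand at a linear price is proportional to $y_i$. We assume that it has finite mean and rescale $\theta$ so that $\frac1n\sum_i\E[y_i]=1$.

\begin{definition}[Linear Committed Spend Contract]\mbox{}\newline
A \emph{linear committed spend contract} is a pair $(B,p)$, with $B\geq0$ and $p>0$, under which the buyer chooses quantities freely and pays $\max\{B,p\bar q\}$.
\end{definition}

A \emph{menu} assigns to each signal a contract or the outside option of zero, subject to incentive compatibility and individual rationality in period 0. Let $\Pi^L$ be the supremum of profit over menus of linear committed spend contracts, and $\Pi^*$ the supremum over all dynamic mechanisms.

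A \emph{plan} is an adapted, integrable, nonnegative sequence $q$. Let $\mathcal V(q)=\frac1n\sum_i\E[z_iq_i^\alpha]$. By H\"older's inequality,
\begin{equation}\label{eq:holder}
\E[\bar q]\geq\mathcal V(q)^{1/\alpha}.
\end{equation}
In any mechanism, let $U(\theta)$ be the buyer's expected payoff and $X(\theta)$ the value of $\mathcal V$ at the resulting quantities. The expected payment is $\theta X-U$. Any type can copy the strategy of any other, so $U(\theta)=U(\underline\theta)+\int_{\underline\theta}^\theta X$, and expected revenue is
\begin{equation}\label{eq:rev}
\E[\varphi X]-U(\underline\theta),\qquad\varphi(\theta)=\theta-\frac{1-F(\theta)}{f(\theta)}.
\end{equation}
The maximum of $\varphi X-cX^{1/\alpha}$ is $\Gamma\varphi_+^\eta$, attained at $X^*=(\alpha\varphi_+/c)^k$, where $\varphi_+=\max\{\varphi,0\}$. Hence
\begin{equation}\label{eq:bench}
\text{profit}\leq\Gamma\E[\varphi_+^\eta]-U(\underline\theta).
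\end{equation}

\begin{assumption}[Monotone Markup]\label{asu}\mbox{}\newline
$\varphi_+(\theta)/\theta$ is weakly increasing.
\end{assumption}

This follows from a monotone hazard rate, and also from the regularity assumption of \citet{BW}. We impose it only where stated.

Under a two-part tariff with fee $t_0$ and unit price $p$, the buyer chooses $q_i=(\alpha\theta/p)^\eta y_i$, so that
\begin{equation}\label{eq:tpt}
X=(\alpha\theta/p)^k,\qquad\E[\bar q]=X^{1/\alpha},\qquad U=(1-\alpha)\theta X-t_0.
\end{equation}
The value of a two-part tariff is thus affine in $\theta^\eta$. Under Assumption \ref{asu}, $X^*/\theta^k$ is weakly increasing. Then $U^*(\theta)=\int_{\underline\theta}^\theta X^*$ is convex in $\theta^\eta$, and
\begin{equation}\label{eq:gap}
U^*\leq s^*\theta X^*,\qquad s^*:=(1-\alpha)\big(1-(\underline\theta/\overline\theta)^\eta\big)<1-\alpha.
\end{equation}
Where $\varphi>0$, the tangent lines of $U^*$ are two-part tariffs with positive fees and unit prices $c\theta/\varphi$. This menu attains $\Pi^*=\Gamma\E[\varphi_+^\eta]$. We denote its expected bill by $T^*=\theta X^*-U^*$ and its expected usage by $Q^*=(X^*)^{1/\alpha}$. Replacing $c$ by $\Lambda c$ multiplies $X^*$, $U^*$, $T^*$ and $\Pi^*$ by $\Lambda^{-k}$.

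\section{Linear Committed Spend}

We begin with the buyer's response to one contract. We then construct menus from two-part tariffs, and finally give conditions under which no other menu does better.

\subsection{Single Contract}

For $B>0$, let $Q=B/p$ be the committed quantity. Measuring usage in units of $Q$, the value of the contract to type $\theta$ is $B\Psi(x)$, where
\[
x=\frac{\theta Q^\alpha}{B},\qquad\Psi(x)=\max_q\Big\{x\mathcal V(q)-\E\big[\max\{1,\bar q\}\big]\Big\}.
\]
A low $x$ means that the commitment is large relative to the buyer's demand. Let $V(x)$ and $M(x)$ be the values of $\mathcal V(q)$ and $\E[\bar q]$ at the maximizer, and define
\[
s(x)=\frac{\Psi(x)}{xV(x)},\qquad\Lambda(x)=\frac{M(x)}{V(x)^{1/\alpha}}\geq1.
\]
Here $s$ is the buyer's share of gross utility, and $\Lambda$ is the ratio of usage to the least usage that delivers the same gross utility.

\begin{lemma}[Value of a Commitment]\label{lem}\mbox{}
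\begin{enumerate}
\item[(i)] The maximizer exists, is unique, and has $\bar q\geq1$. The function $\Psi$ is convex in $x$, concave in $x^\eta$, and continuously differentiable, with $V=\Psi'$ and $M=xV-\Psi$.
\item[(ii)] $V/x^k$, $M/x^\eta$ and $\Lambda$ are weakly decreasing, and $V/x^k\geq\alpha^k$.
\item[(iii)] $\Psi$ has a unique zero $x_0\geq1$. On $[x_0,\infty)$, $s$ is continuous and weakly increasing, from $0$ to the limit $1-\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) In the variables $q_i^\alpha$, the objective is concave, continuous and coercive on a closed convex cone of the reflexive space $(L^{1/\alpha})^n$. So a maximizer exists, and it is unique by strict concavity in $q$. If $\bar q<1$, raising $q_n$ is free and beneficial. Hence $\bar q\geq1$ and $\Psi=xV-M$.

As a maximum of affine functions, $\Psi$ is convex, with subgradient $V$. Put $w=x^\eta$. Since $w^{1-\alpha}q_i^\alpha$ is jointly concave, the objective is jointly concave in $(w,q)$, and so its maximum is concave in $w$. The two properties rule out kinks in either direction.

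(ii) Let $S(x)=(1-\alpha)\alpha^kx^\eta$ be the value of buying at price 1 without commitment. From $\bar q\leq\max\{1,\bar q\}\leq1+\bar q$ we get $S-1\leq\Psi\leq S$. The slope of $\Psi$ in $w$, which is $(1-\alpha)V/x^k$, therefore decreases to $(1-\alpha)\alpha^k$. It follows that
\[
\Psi\leq S\leq(1-\alpha)xV,\qquad\text{and so}\qquad M\geq\alpha xV.
\]
Thus $\Psi/x^\eta$ is weakly increasing, and $M/x^\eta=V/x^k-\Psi/x^\eta$ is weakly decreasing. Since $V$ rises and $V/x^k$ falls, $V$ is locally Lipschitz. Almost everywhere, $M'=xV'$ and
\[
(\log\Lambda)'=\Big(\frac xM-\frac1{\alpha V}\Big)V'\leq0.
\]

(iii) $\Psi$ is strictly increasing and unbounded. For $x<1$, \eqref{eq:holder} and $M\geq1$ give $\Psi\leq xM^\alpha-M<0$. The remaining claims follow by writing $s=(\Psi/x^\eta)/(V/x^k)$.
\end{proof}

In the original units, a buyer who signs $(B,p)$ has
\begin{equation}\label{eq:out}
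X=Q^\alpha V(x)=\Big(\frac\theta p\Big)^k\frac{V(x)}{x^k},\qquad U=s(x)\theta X,\qquad\E[\bar q]=\Lambda(x)X^{1/\alpha}=\Big(\frac\theta p\Big)^\eta\frac{M(x)}{x^\eta},
\end{equation}
and pays $p\bar q$. A contract with $B=0$ corresponds to the limit $x=\infty$, with $s=1-\alpha$ and $\Lambda=1$.

Suppose for a moment that the seller knows $\theta$. By \eqref{eq:out}, profit is $(p-c)(\theta/p)^\eta M(x)/x^\eta$, and participation requires $x\geq x_0$. The seller sets $p=c/\alpha$ and $x=x_0$, and earns $\rho\Gamma\theta^\eta$, where
\begin{equation}\label{eq:rho}
\rho:=\frac{M(x_0)}{x_0^\eta}=\frac{V(x_0)}{x_0^k}=\Lambda(x_0)^{-k}\geq\alpha^k.
\end{equation}
The equalities use $M(x_0)=x_0V(x_0)$. The number $\rho$ depends only on $\alpha$ and the shock process.

\subsection{Replicating Two-Part Tariffs}

As a function of $\theta^\eta$, the value of a commitment is concave and the value of a two-part tariff is affine. If we match the two at one type, every other type finds the commitment weakly less attractive. This settles all global incentive constraints.

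\begin{theorem}[Replication]\label{thm:rep}\mbox{}\newline
For every menu of two-part tariffs with nonnegative fees, there is a menu of linear committed spend contracts under which each type has the same expected payoff and the same expected payment. Each participating type faces a weakly higher unit price, and its expected usage is multiplied by a factor in $[1,\Lambda(x_0)]$.
\end{theorem}

\begin{proof}
Take a participating type $\theta$ with tariff $(t_0,p_0)$ and outcome $(X,U)$. If $t_0=0$, assign the contract $(0,p_0)$. Otherwise $U/(\theta X)\in[0,1-\alpha)$ by \eqref{eq:tpt}, and Lemma \ref{lem} gives a smallest $x\geq x_0$ with $s(x)=U/(\theta X)$. Set
\[
Q=\big(X/V(x)\big)^{1/\alpha},\qquad B=\theta Q^\alpha/x,\qquad p=B/Q.
\]
By \eqref{eq:out}, type $\theta$ obtains the same $X$ and $U$, and hence makes the same expected payment. Usage is multiplied by $\Lambda(x)\leq\Lambda(x_0)$. Comparing the expressions for $X$ in \eqref{eq:tpt} and \eqref{eq:out} gives $(p/p_0)^k=V(x)/(\alpha x)^k\geq1$.

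The value of the new contract to type $\theta'$ is $B\Psi(\theta'Q^\alpha/B)$. It is concave in $(\theta')^\eta$, and at $\theta'=\theta$ it has the same level and derivative as the value of $(t_0,p_0)$. It is therefore at most the value of $(t_0,p_0)$ to $\theta'$, which is at most $U(\theta')$. This holds for excluded types as well.
\end{proof}

The construction accommodates both frictions studied by \citet{BW}. It requires no payment in period 0. It also preserves $U$, and with it any type-dependent participation constraint, such as the one created by a spot market.

\begin{theorem}[Sharp Profit Guarantee]\label{thm:guar}\mbox{}
\begin{enumerate}
\item[(i)] For every shock process, the infimum of $\Pi^L/\Pi^*$ over all $F$ satisfying Assumption \ref{asu} equals $\rho$.
\item[(ii)] Suppose that for some $\theta_0\in[\underline\theta,\overline\theta]$, $\varphi\leq0$ below $\theta_0$ and $\varphi\geq0$ above it, as holds whenever $\varphi$ is increasing. Then
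\[
\Pi^L\geq\alpha^{\frac\alpha{1-\alpha}}\,\Pi^*>\Pi^*/e.
\]
For no $\alpha$ can the factor $\alpha^{\alpha/(1-\alpha)}$ be improved, even with $n=1$ and $F$ uniform.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take the menu of two-part tariffs that would be optimal at marginal cost $\Lambda(x_0)c$. At that cost it earns $\Lambda(x_0)^{-k}\Pi^*=\rho\Pi^*$. By Theorem \ref{thm:rep}, its replica earns at least as much at the true cost. Conversely, the case of known $\theta$ gives $\Pi^L\leq\rho\Gamma\E[\theta^\eta]$. For $F$ uniform on $[1,1+\varepsilon]$, $\E[\theta^\eta]/\E[\varphi_+^\eta]\to1$ as $\varepsilon\to0$.

(ii) Replicate the single two-part tariff with unit price $c/\alpha$ whose fee leaves $\theta_0$ indifferent. By \eqref{eq:rev} and \eqref{eq:tpt}, revenue is $(\alpha^2/c)^k\E[\varphi_+\theta^k]$. Every price in the replica is at least $c/\alpha$ and every bill is $p\bar q$, so the seller keeps at least the fraction $1-\alpha$ of revenue. Since $\theta\geq\varphi_+$, profit is at least $\alpha^k\Gamma\E[\varphi_+^\eta]$, which is at least $\alpha^k\Pi^*$ by \eqref{eq:bench}. Also $\alpha^k=(1+1/k)^{-k}>1/e$.

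For sharpness, let $n=1$. Then $V(x)=\E[z\max\{1,(\alpha xz)^k\}]\leq\E[z]+(\alpha x)^k$. As $x_0\geq1$, \eqref{eq:rho} gives $\rho\leq\alpha^k+\E[z]$. If $z$ is lognormal with $\E[z^\eta]=1$ and $\log z$ has variance $\omega^2$, then $\E[z]=e^{-k\omega^2/2}$. Let $\omega\to\infty$ and use the uniform distributions from (i).
\end{proof}

By part (i), private forecasts never increase the relative cost of the contractual form under Assumption \ref{asu}. Both components of the contract are needed for part (ii). With $\theta$ known and $n=1$, a linear price earns the share $\alpha^\eta$ of the surplus and a fixed quantity earns the share $\E[z]^\eta$. Either can be arbitrarily small.

\subsection{Optimal Menu}

The seller could reduce waste by making commitments small enough that they rarely bind. This requires leaving the buyer a share of gross utility close to $1-\alpha$. The next result shows that when waste is small, the concession costs more than it saves. Its constants do not depend on $n$ or on the shocks.

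\begin{proposition}[Upper Bound on Profit]\label{prop:up}\mbox{}\newline
Under Assumption \ref{asu}, there are $\bar s\in(s^*,1-\alpha)$ and $\bar\Lambda>1$, depending only on $F$, $\alpha$ and $c$, with the following property. If $x_1\geq x_0$ satisfies $s(x_1)\geq\bar s$ and $\Lambda(x_1)\leq\bar\Lambda$, then
\[
\Pi^L\leq\Lambda(x_1)^{-k}\,\Pi^*.
\]
A menu attaining this bound has $(X,U)=\Lambda(x_1)^{-k}(X^*,U^*)$ almost everywhere.
\end{proposition}

\begin{proof}
Choose $b>1$ and $\bar s$ with $b^2s^*<\bar s<1-\alpha$. Write $\Lambda_1=\Lambda(x_1)$, $\hat c=\Lambda_1c$ and $(\hat X,\hat U)=\Lambda_1^{-k}(X^*,U^*)$. Take any menu with nonnegative profit. By \eqref{eq:bench}, $U_0:=U(\underline\theta)\leq\Pi^*$. Define
\[
A=\{\theta:U\geq\bar s\theta X\},\qquad d=\big(\varphi\hat X-\hat c\hat X^{1/\alpha}\big)-\big(\varphi X-\hat cX^{1/\alpha}\big)\geq0.
\]
A type outside $A$ has $s(x)<s(x_1)$. It therefore has $x<x_1$ and expected usage at least $\Lambda_1X^{1/\alpha}$. Using \eqref{eq:holder} on $A$, together with \eqref{eq:rev},
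\begin{equation}\label{eq:up}
\text{profit}\leq\Lambda_1^{-k}\Pi^*-\E[d]-U_0+c(\Lambda_1-1)\E\big[X^{1/\alpha}\mathbb I_A\big].
\end{equation}
We claim that $\E[X^{1/\alpha}\mathbb I_A]\leq K(\E[d]+U_0)$ for some $K$ depending only on $F$, $\alpha$ and $c$.

Call $\theta$ \emph{distant} if $X\notin[\hat X/b,b\hat X]$. Let $Z=X$ at distant types and $Z=0$ elsewhere. If $\varphi\leq0$, then $d\geq\hat cX^{1/\alpha}$. If $\varphi>0$ and $X>0$, then $\varphi=(\hat c/\alpha)\hat X^{1/k}$ gives
\[
\frac d{\hat cX^{1/\alpha}}=\frac{r^{1/\alpha}}k-\frac{r^{1/k}}\alpha+1,\qquad r=\hat X/X.
\]
The right side falls strictly to zero at $r=1$ and then rises strictly. Hence $d\geq\kappa Z^{1/\alpha}$ for some $\kappa>0$ depending only on $b$, $\alpha$ and $c$. This bounds the contribution of the distant types.

If $\theta\in A$ is not distant, then by \eqref{eq:gap},
\[
\bar s\theta X(\theta)\leq U(\theta)\leq U_0+b\hat U(\theta)+\int_{\underline\theta}^{\overline\theta}Z\leq U_0+b^2s^*\theta X(\theta)+\frac{\E[Z]}{\min f}.
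\]
So $X(\theta)\leq(U_0+\E[Z]/\min f)/((\bar s-b^2s^*)\underline\theta)$. Now $U_0^{1/\alpha}\leq(\Pi^*)^{1/k}U_0$, and Jensen's inequality gives $\E[Z]^{1/\alpha}\leq\E[d]/\kappa$. The claim follows.

With $\bar\Lambda=1+1/(2cK)$, \eqref{eq:up} bounds profit by $\Lambda_1^{-k}\Pi^*-\frac12(\E[d]+U_0)$. This proves both statements.
\end{proof}

To apply the bound, consider the \emph{prepaid plan}, which uses exactly $\bar q=1$. It is given by the usual isoelastic cake-eating recursion. Let $C_n=0$, $R_1=n$, and
\begin{equation}\label{eq:rec}
D_i=y_i+C_i,\qquad C_{i-1}=\big(\E_{i-1}[D_i^{1-\alpha}]\big)^\eta,\qquad q_i^P=\frac{y_i}{D_i}R_i,\qquad R_{i+1}=R_i-q_i^P.
\end{equation}
Marginal utility is proportional to $\lambda_i:=z_i(q_i^P)^{\alpha-1}=(D_i/R_i)^{1-\alpha}$. Since $R_{i+1}=R_iC_i/D_i$, the sequence $\lambda_i$ is a martingale. Therefore
\[
V^P:=\mathcal V(q^P)=\frac1n\sum_i\E[\lambda_iq_i^P]=\E[\lambda_n]=\E[\lambda_1]=(C_0/n)^{1-\alpha}.
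\]
Feasibility of this plan gives $\Psi(x)\geq xV^P-1$, so $x_0\leq1/V^P$. As $M\geq1$, \eqref{eq:rho} yields
\begin{equation}\label{eq:pre}
\rho\geq C_0/n.
\end{equation}

Let $\bar\lambda$ be the essential supremum of $\lambda_n$. By concavity, every plan satisfies $\mathcal V(q)\leq V^P+\alpha\E[\lambda_n(\bar q-1)]$. The buyer thus chooses the prepaid plan whenever $\alpha x\bar\lambda\leq1$:
\begin{equation}\label{eq:flat}
V(x)=V^P\quad\text{and}\quad M(x)=1\qquad\text{for }x\leq1/(\alpha\bar\lambda).
\end{equation}

We use $\bar\lambda$ to measure the imprecision of the forecast. For $n=1$ it is the largest value of the normalized shock. For fixed $n$, \eqref{eq:rec} shows that $\bar\lambda\to1$ as the shocks converge uniformly to 1.

\begin{theorem}[Optimal Menu with Precise Forecasts]\label{thm:opt}\mbox{}\newline
Under Assumption \ref{asu}, there is $\delta>0$, depending only on $F$, $\alpha$ and $c$, such that whenever $\bar\lambda\leq1+\delta$, we have $\rho=C_0/n$ and $\Pi^L=\rho\Pi^*$. The optimal menu is then unique up to a null set of types. It excludes the types with $\varphi\leq0$ and offers the others
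\[
B(\theta)=\rho\,T^*(\theta),\qquad p(\theta)=\frac{T^*(\theta)}{Q^*(\theta)}.
\]
Every participating type spends exactly $B(\theta)$ with probability one.
\end{theorem}

\begin{proof}
Since $y_i=\lambda_i^\eta q_i^P$, we have $1=\frac1n\sum_i\E[y_i]\leq\bar\lambda^kV^P$. Let $x_1=1/(\alpha\bar\lambda)$. By \eqref{eq:flat},
\[
s(x_1)=1-\frac{\alpha\bar\lambda}{V^P}\geq1-\alpha\bar\lambda^\eta,\qquad\Lambda(x_1)=(V^P)^{-1/\alpha}\leq\bar\lambda^\eta.
\]
Define $\delta$ by $(1+\delta)^\eta=\min\{\bar\Lambda,(1-\bar s)/\alpha\}$. Then $s(x_1)\geq\bar s>0$, so $x_0<x_1$. By \eqref{eq:flat}, $\Lambda(x_0)=\Lambda(x_1)$ and $\rho=C_0/n$. Proposition \ref{prop:up} gives $\Pi^L\leq\rho\Pi^*$, and the menu constructed for Theorem \ref{thm:guar}(i) attains this bound.

In any optimal menu, $(X,U)=\rho(X^*,U^*)$ almost everywhere. By \eqref{eq:gap} the buyer's share is below $\bar s$, so $x<x_1$ and the buyer follows the prepaid plan. Thus $B$ equals the payment $\rho T^*$, and $Q=\Lambda(x_0)(\rho X^*)^{1/\alpha}=\rho Q^*$.
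\end{proof}

In this range, the unit prices do not depend on the shocks at all. Uncertainty only scales down the commitments. Since the price is an average that includes the fixed fee, even the highest type pays more than marginal cost.

\begin{example}\label{ex}
In the running example of \citet{BW}, $n=1$, $\alpha=\frac12$, $c=1$, $\theta\sim U[1,2]$ and, before normalization, $z\sim U[\frac12,1]$. Here $C_0=\E[z]^2/\E[z^2]=27/28$, and the formulas of Theorem \ref{thm:opt} give
\[
B(\theta)=\frac9{32}(\theta^2-1),\qquad p(\theta)=\frac{\theta+1}{2(\theta-1)}.
\]
At $x_1=1/(\alpha\bar\lambda)$ we have $s(x_1)=\frac13$, while $U^*\leq\theta X^*/4$. So this is the menu constructed for Theorem \ref{thm:guar}(i), it involves no overage, and it earns $\frac{27}{28}\Pi^*$.

We verify its optimality directly from \eqref{eq:up}, with $\bar s=\frac13$. Profit ratios do not depend on $c$ or the scale of values, so take $\E[z^2]=1$ and $\hat c=\frac12$. Put $r=\theta-1$ and $g=U-\hat U$. Then $\hat X=2r$, $\hat U=r^2$, $d=(g')^2/2$ and $c(\Lambda_1-1)=1/56$. A menu that does at least as well as ours has $U_0\leq(1-\rho)\Pi^*=2/81$. It suffices to show that
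\begin{equation}\label{eq:ex}
\int_AX^2\leq28\int_0^1(g')^2+56U_0.
\end{equation}
On $A$, we have $0\leq(2-r)X\leq6g-3rg'$. Squaring, integrating over $[0,1]$, and integrating the cross term by parts,
\[
\int_AX^2\leq\int_0^19r^2(g')^2+\int_0^1hg^2,\qquad h(r)=\frac{108-18r}{(2-r)^3}.
\]
Let $\mathcal E=\int_0^1(28-9r^2)(g')^2+56U_0$. We have $g(0)=U_0$, $56U_0\geq2268U_0^2$ and $\int_0^r(28-9u^2)^{-1}du\leq r/24$. By Cauchy--Schwarz, $g(r)^2\leq(\frac1{2268}+\frac r{24})\mathcal E$. Since $\int_0^1h=36$ and $\int_0^1rh=36-18\log2$, we get $\int_0^1hg^2\leq0.997\,\mathcal E$, which implies \eqref{eq:ex}. Hence $\Pi^L=\frac{27}{28}\Pi^*$.
\end{example}

\section{Contract Term and General Forecasts}

This section considers two further questions. First, we ask how the loss depends on the number of dates that the commitment covers. Second, we ask what can be guaranteed when values are not multiplicative.

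\subsection{Length of the Commitment}

\citet{BW} close by suggesting a link between the commitment period and the precision of demand signals. In our setting, the optimal profit per purchase $\Pi^*$ does not depend on $n$ under Assumption \ref{asu}. The term does matter for a linear contract, because it determines how long the buyer has to absorb a surprise.

\begin{proposition}[Cost of Forecast Revisions]\label{prop:small}\mbox{}\newline
Suppose Assumption \ref{asu} holds. Fix $n$ and the filtration, and let $y_i=1+\varepsilon\xi_i$, where the $\xi_i$ are adapted, bounded and have mean zero. Let $\Delta_i=(\E_i-\E_{i-1})[\sum_j\xi_j]$. As $\varepsilon\to0$,
\[
1-\frac{\Pi^L}{\Pi^*}=\frac{\alpha\varepsilon^2}{2n}\sum_{i=1}^n\frac{\E[\Delta_i^2]}{n-i+1}+O(\varepsilon^3).
\]
\end{proposition}

\begin{proof}
For small $\varepsilon$, Theorem \ref{thm:opt} gives $\Pi^L/\Pi^*=C_0/n$. Backward induction in \eqref{eq:rec} gives $D_i=\sum_{j\geq i}\E_i[y_j]+O(\varepsilon^2)$, uniformly over states. Thus $D_i-\E_{i-1}[D_i]=\varepsilon\Delta_i+O(\varepsilon^2)$, and a second-order expansion yields
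\[
C_{i-1}=\E_{i-1}[y_i+C_i]-\frac{\alpha\varepsilon^2\E_{i-1}[\Delta_i^2]}{2(n-i+1)}+O(\varepsilon^3).
\]
Take expectations and sum over $i$.
\end{proof}

For instance, let $\xi_i=e_i+\sum_{j\leq i}\nu_j$. The transitory shocks $e_i$ and permanent shocks $\nu_i$ are independent, bounded and centered, have variances $\sigma^2,\tau^2>0$, and are observed at date $i$. Then $\Delta_i=e_i+(n-i+1)\nu_i$. With $H_n=\sum_{j\leq n}1/j$, the leading term of the loss is
\[
\frac{\alpha\varepsilon^2}2\Big(\sigma^2\frac{H_n}n+\tau^2\,\frac{n+1}2\Big).
\]
This expression is minimized at the first $n$ with $(H_{n+1}-1)/(n(n+1))\leq\tau^2/(2\sigma^2)$. Transitory noise favors a long term, and permanent noise a short one. The comparison holds $F$ fixed and does not model renewal.

When shocks are not small, a buyer can exceed the commitment and Theorem \ref{thm:opt} need not apply. We can still determine the loss over a long term.

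\begin{theorem}[Long Commitments]\label{thm:long}\mbox{}\newline
Suppose Assumption \ref{asu} holds. Let the $y_i$ be i.i.d.\ in a compact subset of $(0,\infty)$, with mean 1 and variance $\sigma^2>0$, and let $\mathcal F_i$ be generated by $y_1,\dots,y_i$. As $n\to\infty$,
\[
1-\frac{\Pi^L}{\Pi^*}\sim\frac{\alpha\sigma^2}2\cdot\frac{\log n}n.
\]
\end{theorem}

\begin{proof}
Write $L=\sigma^2(\log n)/n$. First consider the prepaid plan. The numbers $m_j=C_{n-j}$ satisfy $m_0=0$ and $m_j=(\E[(y_1+m_{j-1})^{1-\alpha}])^\eta$. They grow at least linearly, because $y_1$ is bounded away from zero. Hence
\[
m_j=m_{j-1}+1-\frac{\alpha\sigma^2}{2(m_{j-1}+1)}+O(j^{-2}).
\]
This gives $m_j=j+O(\log j)$ and, on substituting back, $m_n=n-\frac{\alpha\sigma^2}2\log n+O(1)$. By Theorem \ref{thm:guar}(i) and \eqref{eq:pre},
\[
\frac{\Pi^L}{\Pi^*}\geq1-\frac\alpha2L+o(L),\qquad\text{and}\qquad V^P=1-\frac{\alpha(1-\alpha)}2L+o(L).
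\]

Next we show that the option of overage is worth little:
\begin{equation}\label{eq:over}
\Psi(x)=xV^P-1+o(L)\qquad\text{for each fixed }x\in(0,1/\alpha).
\end{equation}
Only the upper bound needs proof. Let $J=\lceil\log n\rceil$. Define a martingale by $N_0=0$ and $N_i=N_{i-1}+a_i(y_i-1)$, where $a_i=1/(n-i+1)$ if $i\leq n-J$ and $|N_{i-1}|\leq J^{-1/3}$, and $a_i=0$ otherwise. Then $\max_i|N_i|\leq J^{-1/3}+O(1/J)\to0$ uniformly over states. Also $\E[N_i^2]\leq\sigma^2/J$, so $|N_i|>J^{-1/3}$ has probability at most $\sigma^2J^{-1/3}$. It follows that $\sum_i\E[a_i]\sim H_n-H_J\sim\log n$. Moreover,
\[
\sum_i\E[y_iN_i]=\sigma^2\sum_i\E[a_i],\qquad\sum_i\E[N_i^2]=\sigma^2\sum_i(n-i+1)\E[a_i^2]=\sigma^2\sum_i\E[a_i],
\]
and $\E[(y_i-1)N_i^2]=\E[a_i(y_i-1)^2(N_i+N_{i-1})]=o(1)\E[a_i]$ uniformly in $i$. So both $\frac1n\sum_i\E[y_iN_i]$ and $\frac1n\sum_i\E[y_iN_i^2]$ equal $L+o(L)$.

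For large $n$, the martingale $\mu_i=\alpha x(1+(1-\alpha)N_i)$ lies in $(0,1]$. Hence $\max\{1,\bar q\}\geq1+\mu_n(\bar q-1)$. For any plan, $\E[\mu_nq_i]=\E[\mu_iq_i]$. Maximizing $xz_iq_i^\alpha-\mu_iq_i$ pointwise,
\[
\Psi(x)\leq-1+\alpha x+\frac{(1-\alpha)x}n\sum_i\E\Big[y_i\big(1+(1-\alpha)N_i\big)^{-k}\Big].
\]
Since $(1+(1-\alpha)N)^{-k}=1-\alpha N+\frac\alpha2N^2+o(N^2)$, the right side is $x(1-\frac{\alpha(1-\alpha)}2L)-1+o(L)$. This proves \eqref{eq:over}.

Finally, fix $x_1$ with $1/(1-\bar s)<x_1<1/\alpha$. By convexity, $V(x_1)$ lies between difference quotients of $\Psi$ over fixed intervals in $(0,1/\alpha)$ on either side of $x_1$. Then \eqref{eq:over} gives $V(x_1)=V^P+o(L)$ and $M(x_1)=1+o(L)$. Therefore $s(x_1)\to1-1/x_1>\bar s$ and $\Lambda(x_1)^{-k}=1-\frac\alpha2L+o(L)$. For large $n$, Proposition \ref{prop:up} applies and gives the matching upper bound on $\Pi^L/\Pi^*$.
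\end{proof}

If the same shocks were all revealed before the first purchase, then $D_1=\sum_iy_i$, and \eqref{eq:pre} would bound the loss by $O(1/n)$. Pooling across services is thus more effective than pooling across dates, where the buyer must pace spending without knowing future demand.

\subsection{General Demand Forecasts}\label{sec:general}

We now take $n=1$ and let the value $v$ have a general conditional distribution $G(v\mid\theta)$ with density $g(v\mid\theta)$. We assume that $\E[v^\eta]<\infty$ and that the conditional quantiles are positive and continuously differentiable in $\theta$. The two assumptions of \citet{BW} are that $G$ is ordered by first-order stochastic dominance and that
\[
\varphi(\theta,v)=v+\frac{1-F(\theta)}{f(\theta)}\cdot\frac{\partial G(v\mid\theta)/\partial\theta}{g(v\mid\theta)}
\]
is weakly increasing in both arguments. Their Theorem 1 states that the allocation $(\alpha\varphi_+/c)^\eta$ is then optimal, with no rent for the lowest type. Thus $\Pi^*=\Gamma\E[\varphi(\theta,v)_+^\eta]$.

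\begin{proposition}[Guarantee with General Forecasts]\label{prop:gen}\mbox{}\newline
Under these assumptions, a single linear committed spend contract with price $c/\alpha$ earns at least $\Pi^*/5$. Its commitment either is zero or leaves the median type indifferent to the outside option.
\end{proposition}

\begin{proof}
Let $P$ be the larger profit of the two contracts, and let $w$ be the expectation of $v^\eta$ given the median signal. The first contract earns $\alpha^\eta\Gamma\E[v^\eta]\geq\alpha^\eta\Pi^*$. For $\alpha\geq\frac12$ we have $\alpha^\eta\geq\frac14$, so assume $\alpha<\frac12$. By \eqref{eq:rho}, the second contract earns at least $\alpha^k\Gamma w$ from the median type. All higher types sign it and buy weakly more in expectation, and no type causes a loss. Hence
\begin{equation}\label{eq:two}
P\geq\alpha^k\Gamma\max\big\{\alpha\E[v^\eta],\,w/2\big\}.
\end{equation}

Fix a conditional quantile, and write it as a function $v(u)$ of $u=1-F(\theta)$. The function $R(u)=uv(u)$ has derivative $\varphi(\theta,v(u))\leq v(u)$, and it is concave by the two assumptions. We claim that
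\begin{equation}\label{eq:claim}
\int_0^1(R')_+^\eta\leq2\alpha\int_0^1v^\eta+(1-2\alpha)\,v(\tfrac12)^\eta.
\end{equation}
Integration by parts gives, for every $u$,
\begin{equation}\label{eq:ibp}
\int_0^uR'v^k=\alpha\int_0^uv^\eta+(1-\alpha)\,u\,v(u)^\eta.
\end{equation}
Let $a$ maximize $R$, and scale so that $v(a)=1$. By concavity $v\geq\tilde v$, where $\tilde v=1$ on $[0,a]$ and $\tilde v(u)=\frac{a(1-u)}{(1-a)u}$ on $(a,1]$. By \eqref{eq:ibp},
\[
\int_0^1(R')_+^\eta\leq\int_0^aR'v^k=a+\alpha\int_0^a(v^\eta-1)\leq a+2\alpha\int_0^1(v^\eta-\tilde v^\eta).
\]
So it suffices to show $a\leq2\alpha\int_0^1\tilde v^\eta+(1-2\alpha)\tilde v(\frac12)^\eta$. If $a\geq\frac12$, the right side is at least $2\alpha a+1-2\alpha\geq a$. If $a<\frac12$, let $r=a/(1-a)=\tilde v(\frac12)<1$. Apply \eqref{eq:ibp} to $\tilde v$ at $u=\frac12$, and then Young's inequality $r\tilde v^k\leq\alpha\tilde v^\eta+(1-\alpha)r^\eta$:
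\[
a=\alpha\int_0^{1/2}\tilde v^\eta+\frac{1-\alpha}2r^\eta+\int_a^{1/2}r\tilde v^k\leq2\alpha\int_0^{1/2}\tilde v^\eta-\alpha a+(1-\alpha)(1-a)r^\eta.
\]
Since $a\geq(1-a)r^\eta$, the last two terms sum to at most $(1-2\alpha)r^\eta$. This proves \eqref{eq:claim}.

Averaging \eqref{eq:claim} over quantiles and using \eqref{eq:two}, we obtain $\alpha^k\Pi^*\leq4(1-\alpha)P$. The function $k\log\alpha-\log(1-\alpha)$ has derivative $(\log\alpha+2-2\alpha)/(1-\alpha)^2$. On $(0,\frac12)$ it is minimized at the zero $\alpha_0<0.22$ of the numerator, where it equals $-2\alpha_0-\log(1-\alpha_0)\geq-\alpha_0>\log\frac45$. Hence $P\geq\Pi^*/5$.
\end{proof}

\section{Conclusion}

With multiplicative values, a minimum spend with a percentage discount can collect the same payments and leave the same rents as a two-part tariff. Its cost is the usage it induces when demand falls short. Under our regularity conditions, this cost is less than the share $1-1/e$ of optimal profit, and it is small when forecasts are precise or the commitment pools many independent shocks.

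Two implications bear on the regulation of these agreements. First, a seller with no rivals can gain from a long and broad commitment, so duration and breadth do not by themselves indicate an exclusionary purpose. Second, customers whose spending sits exactly at their commitment need not have forecast badly. With precise forecasts, the optimal menu produces that outcome for every customer.

We have not characterized the optimal menu when the forecast is noisy and the term is short, although Theorem \ref{thm:guar} gives its exact worst-case performance. For general forecasts, the best guarantee that holds uniformly in $\alpha$ lies between $1/5$ and $1/e$, and its value remains open.

\newpage

\end{document}
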